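# Recovering a Confined System and Its Independent Subsystems from Its Inner Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x(t)$ be an $N$-component signal whose velocity is expanded in $N$ local vector fields derived from its own statistics. The coefficients $w(t)$ form Levin's inner time series, which does not depend on the sensors. This paper shows what can be recovered from $w$ after the measurements and the vector fields have been discarded. Suppose that the state space is bounded and contractible, that the fields extend smoothly and independently across its edge, and that the signal approximately traces every possible path. Then $w$ alone determines the state space and the fields, up to a change of sensors. No dynamical model or genericity assumption is needed. We then treat two classes of stationary signals on contractible state spaces: bounded signals with full support and a continuous, uniquely ergodic, finite-memory prediction rule, and nondegenerate Langevin signals with a confining force of controlled growth. Within each class, the law of $w$ is a complete invariant, and the signal is a nonlinear mixture of independent subsystems if and only if the components of $w$ split into independent processes. These conclusions fail on a simply connected shell, and recovery fails for unbounded signals with unrestricted memory.

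## I. Introduction

A recording made with uncalibrated sensors reflects both the observed process and the instruments. A sensor-independent representation is designed to remove the information about the instruments. But how much information about the process is left? If an observer keeps only that representation, can the observer still learn what the state space is, how the system evolves in it, and whether the system has independent parts?

Let $x(t)$ be a continuously differentiable signal in a connected $N$-dimensional state space $\Omega$. Levin [1] finds a matrix $M(x)$ that whitens the local distribution of $\dot x$ and diagonalizes its contracted fourth-order correlation. This is a local form of Cardoso's construction [5]. When the diagonal entries are distinct, the columns $V_1(x),\dots,V_N(x)$ of $M^{-1}(x)$ are unique up to order and sign. We assume that they form smooth vector fields on $\Omega$. The *inner time series* consists of the weights in the expansion

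$$
\dot x(t)=\sum_{i=1}^N w_i(t)\,V_i(x(t)). \tag{1}
$$

Two properties of the weights are established in [1], [2].

- **(P1)** A diffeomorphic change of sensors leaves $w$ unchanged, apart from one global signed permutation.
- **(P2)** If a diffeomorphism $\Omega\to\Omega_1\times\dots\times\Omega_m$ turns $x$ into independent processes, then each $V_i$ is a vector field on a single factor. The weights therefore split into $m$ independent groups.

Here and below, independence refers to whole processes. It implies the phase-space factorization used in [1].

Those papers prove neither converse. In [2], the signal is reconstructed from $w$ only when the $V_i$ are known. In [1], a successful partition of the weights is treated as inconclusive, and the procedure returns to the measurements to construct and test candidate coordinates. The difficulty is that $w$ lists steps in an unknown basis that changes from place to place. It does not even indicate when the trajectory has returned to an earlier state.

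This paper proves converses to both properties for confined systems. Theorem 1 concerns a single trajectory that explores a bounded state space, with fields that remain regular at the edge. It identifies exactly which state spaces produce the same repertoire of inner segments. If the state space is contractible, there is only one, up to a change of sensors. Theorems 2 and 3 recover the dynamics and the independent subsystems on contractible state spaces, for the finite-memory and Langevin classes defined in Section II-A. In the bounded, full-support case, scalar sources are recovered by an explicit formula with no assumption about memory.

These results should be compared with three lines of earlier work. The geometric separation methods [3], [4] operate on the measurements. So do the identifiability theorems for nonlinear ICA [6]–[8], which assume that independent sources exist and prove their uniqueness. Here the measurements are unavailable, and the existence of the sources is a conclusion. Embedding theorems [9] reconstruct a state space from a generic function of the state. Here no function of position is recorded, and the results hold for every system in the stated classes. Finally, nonlinear realization theory [11] reconstructs a system from its input–output map. Equation (1) is a control system whose input is observed passively and which has no output.

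The proofs borrow several classical ideas. Follower sets and synchronizing words come from symbolic dynamics [12]. Lemma 1 combines a special case of Sussmann's extension of the closed subgroup theorem [10] with the argument of Borel and Serre [13]. The cost function in Lemma 5 is of Onsager–Machlup type [14].

The next section states and proves the results. Section III gives examples that satisfy the hypotheses and examples that show why they are needed. The last section discusses implications and limitations.

## II. Method

The idea is to identify each state with the set of motions that can be performed from it. The edge of a bounded state space makes these sets visible in $w$. States with the same set turn out to form the compact fibres of a bundle, and a contractible space admits no such bundle unless the fibres are points. For a Langevin signal there is no edge, and its role is played by the improbability of resting where the force is large.

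### A. Definitions and results

A *frame* consists of smooth vector fields $V_1,\dots,V_N$ that form a basis at every point. The *inner metric* is the metric that makes them orthonormal. An *equivalence* is a diffeomorphism $f:\Omega\to\Omega'$ that carries each $V_i$ to $V_i'$. The three theorems hold for any frame, however it was chosen. The signed permutation in (P1) is regarded as fixed.

A *move* is an integrable function $c:[0,T]\to\mathbb R^N$, with $T\ge0$. It is *feasible from $x$* if the solution of

$$\dot y=\sum_i c_iV_i(y),\qquad y(0)=x$$

exists in $\Omega$ on $[0,T]$. Its endpoint is written $xc$, and $F(x)$ denotes the set of moves feasible from $x$. By Gronwall's inequality, solutions depend continuously on $(x,c)\in\Omega\times L^1$, and feasibility is an open condition. Any two points are joined by a move of any prescribed positive duration.

Write $cd$ for $c$ followed by $d$, and $\bar c(t)=-c(T-t)$ for the reverse of $c$. Let $e^v$ be the constant move $v$ of unit duration. Then $v\mapsto xe^v$ is a chart near $v=0$. The *tour* of $c_1,\dots,c_n$ is $c_1\bar c_1\cdots c_n\bar c_n$. It is feasible from $x$ exactly when every $c_j$ is, and it ends at $x$.

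The state space is *bounded* if it is the interior of a compact set $K$ in a larger $N$-manifold to which the frame extends as a frame. The edge need not be smooth, and the extension may use any coordinates. For example, $\sqrt{1-x^2}\,\partial_x$ on $(-1,1)$ qualifies, by means of the coordinate $\arcsin x$.

The *repertoire* of a signal is the smallest set of moves that contains all finite segments of $w$ and is closed under $L^1$ limits and time changes. A time change replaces $c$ by $(c\circ\theta)\dot\theta$, with $\theta$ an increasing bi-Lipschitz bijection. For a random signal, the segments are taken from the supports of their laws. The signal is *exploring* if its repertoire contains every move that is feasible from some point.

**Theorem 1.** *Let $x$ and $x'$ be exploring $N$-component signals on bounded state spaces.*

*(a) They have the same repertoire if and only if there are smooth fibre bundles $\Omega\to B$ and $\Omega'\to B$, with compact fibres, under which $V_i$ and $V_i'$ project to the same vector field for each $i$.*

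*(b) If they have the same repertoire and $\Omega$ is contractible, there is a unique equivalence $f:\Omega\to\Omega'$.*

In particular, if $w=w'$ in case (b), then $f(x(t))$ and $x'(t)$ solve the same differential equation. They can differ only through their initial points.

A stationary ergodic signal has *full support* if every continuous feasible move belongs to the support, in the uniform norm, of the law of a segment of $w$. Such a signal is exploring. We use two classes of stationary signals.

**Type A.** The state space is bounded and contractible, and the signal has full support. For some $\tau>0$, the conditional law of $w|_{[0,\infty)}$ given $x|_{(-\infty,0]}$ is $P(x|_{[-\tau,0]})$, where $P$ is weakly continuous on $C^1([-\tau,0],\Omega)$. Only one stationary law obeys this prediction rule.

**Type B.** The state space is contractible and complete in the inner metric. The pair $(x,w)$ is a stationary solution of the non-explosive system consisting of (1) and

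$$
dw=b(x,w)\,dt+\sigma(x,w)\,d\xi. \tag{2}
$$

Here $\xi$ is Brownian motion, the coefficients are smooth, and $a=\sigma\sigma^{\mathsf T}$ is positive definite. Put $\beta=a^{-1}b$. On $\Omega\times\{|w|\le r\}$, for some $r>0$, the matrices $a$ and $a^{-1}$ are bounded and

$$
|\partial_w\beta|+\sum_i|V_i\beta|\le C(1+|\beta|). \tag{3}
$$

Finally, the force is confining: $|b(x,0)|\to\infty$ as $x$ leaves compact sets.

Both definitions are independent of the sensors. Neither requires reversibility or analyticity.

**Theorem 2.** *Let $x$ and $x'$ both be of type A or both be of type B. If $w$ and $w'$ have the same law, there is an equivalence $f$ such that the processes $f(x)$ and $x'$ have the same law.*

**Theorem 3.** *Suppose that the weights are partitioned into groups $w^1,\dots,w^m$ that are independent processes. Assume either that (i) the signal has full support on a bounded contractible state space, or that (ii) it is of type B. Then there is a diffeomorphism*

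$$s=(s_1,\dots,s_m):\Omega\to\Omega_1\times\dots\times\Omega_m$$

*under which the fields of group $\alpha$ become a frame on $\Omega_\alpha$ alone. If the signal is of type A or B, the processes $s_\alpha(x(t))$ are independent.*

*In case (i), if every group is a single weight, these processes are independent without any assumption on memory, and they can be taken to be*

$$
s_i(t)=\int_0^t w_i-\inf_{t'}\int_0^{t'}w_i . \tag{4}
$$

Combining Theorem 3 with (P2) gives the separability test.

**Corollary.** *With Levin's frame, a signal of type A or B is a diffeomorphic mixture of independent subsystems of dimensions $N_1,\dots,N_m$ if and only if its weights split into independent groups of these sizes.*

### B. Two geometric lemmas

Call an equivalence relation on $\Omega$ a *congruence* if it is closed in $\Omega\times\Omega$ and if $x\sim y$ implies that $F(x)=F(y)$ and that $xc\sim yc$ for all $c\in F(x)$.

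**Lemma 1.** *If a congruence has compact classes, they are the fibres of a smooth fibre bundle $\Omega\to B$, and the $V_i$ project to $B$. If $\Omega$ is also contractible, the classes are points.*

*Proof.* Fix a class $\Sigma$. If a move takes one point of $\Sigma$ into $\Sigma$, it does so for every point of $\Sigma$, and we say that it *preserves* $\Sigma$. Such moves are closed under concatenation and reversal. Let

$$L=\{v\in\mathbb R^N: e^{tv}\text{ preserves }\Sigma\text{ for all real }t\}.$$

It suffices to check this condition for small $t$. For $z\in\Sigma$ and small $t$, we have $z(e^{tu/n}e^{tv/n})^n\to ze^{t(u+v)}$. Since $\Sigma$ is closed, $L$ is a linear subspace.

No small nonzero $v\in L^\perp$ gives a move $e^v$ that preserves $\Sigma$. Otherwise, take such vectors $v_n\to0$ with $v_n/|v_n|\to v$. Their integer multiples approximate $tv$ for every small $t$. The unit vector $v$ would then lie in $L\cap L^\perp$.

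Consequently, in the chart $(u,v)\mapsto ze^ue^v$ near the origin of $L\times L^\perp$, the class $\Sigma$ is the set $v=0$. Thus $\Sigma$ is a compact submanifold. The map $(z,v)\mapsto ze^v$ is then a diffeomorphism from the product of $\Sigma$ and a small ball of $L^\perp$ onto a neighborhood of $\Sigma$. Each slice $\Sigma e^v$ is a whole class, because moves can be reversed. These maps are the required local trivializations. The base is Hausdorff because disjoint compact classes have disjoint neighborhoods of this form. The fields project because their flows respect the relation.

Now let $\Omega$ be contractible, and let $\tilde B$ be the space of connected components of the fibres. It is a finite cover of $B$. The bundle $\Omega\to\tilde B$ has a closed connected fibre $\Sigma_0$, of dimension $d$, so $\tilde B$ is simply connected. Let $q$ be the highest degree in which $\tilde B$ has nonzero homology mod 2. The corner term $H_q(\tilde B)\otimes H_d(\Sigma_0)$ of the Serre spectral sequence is nonzero, and no differential enters or leaves it. Hence $H_{q+d}(\Omega)\ne0$, which forces $d=0$.

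Therefore $\Omega\to B$ is a finite universal covering. A nontrivial finite group cannot act freely on a contractible manifold, because its nontrivial cyclic subgroups have homology in arbitrarily high degrees. The covering has one sheet. ∎

Given a partition of the indices into $m$ groups, write $c^\alpha$ for the components of a move in group $\alpha$. The *hybrid* of $m$ moves of equal duration takes group $\alpha$ from the $\alpha$th move.

**Lemma 2.** *Suppose that $F(o)$ is closed under hybrids for some $o\in\Omega$. Let $p_1,\dots,p_m$ be jointly injective maps on $\Omega$ such that $p_\alpha(oc)$ depends only on $c^\alpha$. Then there is a product diffeomorphism $s$ as in Theorem 3, and $s_\alpha$ has the same level sets as $p_\alpha$.*

*Proof.* Taking hybrids shows that $(p_1,\dots,p_m)$ is a bijection onto the product of the ranges.

Suppose that $p_\alpha(x)=p_\alpha(y)$, and write $x=oc$ and $y=od$ with moves of equal duration. Replacing $c^\alpha$ by $d^\alpha$ changes none of the values $p_\gamma(oc)$, so we may assume that $c^\alpha=d^\alpha$. It follows that

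$$
p_\alpha(xe^u)=p_\alpha(ye^v)\quad\text{for all small }u,v\text{ with }u^\alpha=v^\alpha. \tag{5}
$$

In the chart $v\mapsto xe^v$, the map $p_\alpha$ is thus a function of $v^\alpha$ alone. Joint injectivity makes it an injective function of $v^\alpha$. Hence

$$\Omega_\alpha=\{x:p_\gamma(x)=p_\gamma(o)\text{ for all }\gamma\ne\alpha\}$$

is a submanifold framed by the fields of group $\alpha$.

Let $s_\alpha(x)$ be the point of $\Omega_\alpha$ at which $p_\alpha$ equals $p_\alpha(x)$. Then $s$ is a bijection. By (5), $s_\alpha(xe^v)=s_\alpha(x)e^{v^\alpha}$ for small $v$, where $v^\alpha$ is padded with zeros. So $s$ is a diffeomorphism with the stated action on the frame. ∎

### C. Bounded signals

Say that a move *fits* at $y\in K$ if its solution from $y$ stays in $K$. For each duration, this is a closed condition on $(y,c)$. Since $K$ is compact, every move in the repertoire fits somewhere.

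**Lemma 3.** *Let $S$ be a nonempty set of moves such that every tour of finitely many members fits somewhere in $K$. Suppose also that, for every initial segment $c$ of a member, $ce^v\in S$ for all small $v$. Then the set of points at which all members of $S$ fit is nonempty and compact, and it equals $\{y\in\Omega:S\subset F(y)\}$.*

*Proof.* The sets $\{y:c\text{ fits at }y\}$, for $c\in S$, are compact. The tours show that they have the finite intersection property. Take $y$ in their intersection, and let $c$ be an initial segment of a member, possibly empty. The points $yce^v$, with $v$ small, lie in $K$ and fill a neighborhood of $yc$. Hence $yc$ lies in the interior of $K$, which is $\Omega$. The reverse inclusion is immediate. ∎

*Proof of Theorem 1.* Suppose that the repertoires agree. For points of either space, write $x\preceq y$ if $F(x)\subset F(y)$. Tours of members of $F(x)$ belong to the common repertoire. By Lemma 3, each point therefore has a nonempty compact set of upper bounds in each space.

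The sets of upper bounds of the members of a chain are nested, so they intersect. By Zorn's lemma, $\Omega$ has a maximal point $o$. Choose $o'\in\Omega'$ and $y\in\Omega$ with $o\preceq o'\preceq y$. Maximality gives $F(o)=F(o')$. Because

$$F(xc)=\{d:cd\in F(x)\},$$

we have $F(oc)=F(o'c)$ for all $c\in F(o)$. Thus $x\mapsto F(x)$ has the same range $B$ on both spaces.

Next, suppose that $x\preceq y$ in $\Omega$, and choose $c$ with $xc=o$. Then $o\preceq yc$, so $F(o)=F(yc)$. Reversing $c$ gives $F(x)=F(y)$. The classes of the relation $F(x)=F(y)$ are therefore the sets of upper bounds, and they are compact.

This relation is also closed. Indeed, let $F(x_n)=F(y_n)$, with $x_n\to x$ and $y_n\to y$ in $\Omega$. Each $c\in F(x)$ fits at $y_n$ for large $n$, and hence at $y$. Lemma 3 gives $x\preceq y$, so $F(x)=F(y)$.

The relation is thus a congruence with compact classes, and the same argument applies in $\Omega'$. Lemma 1 makes both spaces fibre bundles over the set $B$. If $F(x)=F(x')$, the maps $v\mapsto F(xe^v)$ and $v\mapsto F(x'e^v)$ coincide, and each is a submersion near zero. The two smooth structures on $B$ therefore agree, as do the projected fields.

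Conversely, a bundle projection with compact fibres is proper. A move is therefore feasible exactly when its projected solution exists in $B$. The two spaces then have the same feasible moves. The repertoire of an exploring signal is generated by these moves, so (a) is proved.

If $\Omega$ is contractible, Lemma 1 gives $B=\Omega$. Then $\Omega'\to\Omega$ is a connected covering of a simply connected manifold, so it is an equivalence. Its inverse $f$ is unique because equivalences preserve $F$. ∎

In the contractible case, we have shown that $F(x)\subset F(y)$ implies $x=y$. As a result, a finite segment of $w$ can locate the state with any desired accuracy.

**Lemma 4.** *Let $\Omega$ be bounded and contractible, let $o\in\Omega$, and let $\varepsilon>0$. There are a continuous move $c\in F(o)$, vanishing at its end, and a number $\delta>0$ with the following property. Every trajectory in $K$ whose weights are uniformly within $\delta$ of $c$ ends within $\varepsilon$ of $o$.*

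*Proof.* By Lemma 3, $o$ is the only point at which all members of $F(o)$ fit. By compactness, some finite collection of them fits only within $\varepsilon/2$ of $o$. Their tour ends where it starts. By compactness again, every trajectory in $K$ whose weights are close enough to this tour in $L^1$ ends within $\varepsilon$ of $o$. Take $c$ to be a sufficiently close continuous approximation of the tour. ∎

*Proof of Theorem 2 for type A.* The repertoires agree, so Theorem 1 lets us identify the state spaces and their frames. Fix $o\in\Omega$ and a history $\eta\in C^1([-\tau,0],\Omega)$. Choose a continuous move $d\in F(o)$, with $d(0)=0$, whose trajectory ends with $\eta$.

Take $c$ and $\delta\le\varepsilon$ from Lemma 4. For small $\varepsilon$, the move $cd$ is feasible. Let $A$ be the event that each component of $w$ stays within $\delta/N$ of the corresponding component of $cd$, on an interval ending at time zero. Full support gives $A$ positive probability. As $\varepsilon\to0$, the history $x|_{[-\tau,0]}$ tends to $\eta$ in $C^1$, uniformly on $A$. Therefore

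$$
P(\eta)=\lim_{\varepsilon\to0}\operatorname{Law}\big(w|_{[0,\infty)}\,\big|\,A\big). \tag{6}
$$

The right side is the same for both signals. They have the same prediction rule, and hence the same stationary law. ∎

*Proof of Theorem 3 in case (i).* By independence, the support of a segment of $w$ is the product of the supports of its groups. Every hybrid of continuous feasible moves therefore fits somewhere. By approximation, the same holds for all feasible moves.

Fix $x$, and let $S$ be the set of hybrids of members of $F(x)$. A tour of hybrids is a hybrid of tours, so Lemma 3 applies to $S$. It gives a point $y$ with $F(x)\subset S\subset F(y)$. Hence $y=x$, and $F(x)$ is closed under hybrids.

Put $p_\alpha(x)=\{c^\alpha:c\in F(x)\}$. Together these sets determine $F(x)$, and hence $x$. Moreover,

$$p_\alpha(oc)=\{d^\alpha:c^\alpha d^\alpha\in p_\alpha(o)\}.$$

For the nontrivial inclusion, form the hybrid whose group $\alpha$ is $c^\alpha d^\alpha$ and whose other groups follow $c$ and then rest. Thus $p_\alpha(oc)$ depends only on $c^\alpha$, and Lemma 2 supplies $s$.

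Suppose that all groups are single weights. Each $\Omega_i$ is then an interval, with a coordinate in which $\dot s_i=w_i$. The product of their lengths is the inner volume of $\Omega$, which is finite. We may therefore take $\Omega_i=(0,\ell_i)$ with $\ell_i<\infty$. By full support and ergodicity, $s_i$ almost surely has increments arbitrarily close to $\ell_i$. Hence $\inf_t s_i(t)=0$, which proves (4). Each $s_i$ is a functional of $w_i$ alone, so the $s_i$ are independent.

Finally, suppose that the signal is of type A. The event in (6) is an intersection of events $A^\alpha$, each involving only $w^\alpha$. Hence $P(\eta)$ is a product of laws for the separate groups. If two histories have the same component in $\Omega_\alpha$, we can use the same $c$, $\delta$ and $d^\alpha$ for both. The factor for group $\alpha$ thus depends only on that component.

It follows that independent copies of the marginal processes $s_\alpha(x(t))$ together obey the rule $P$. Their joint law is stationary, so uniqueness identifies it with the actual joint law. ∎

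### D. Langevin signals

For type B, completeness makes every move feasible. Let $P_{x,v}$ be the law of $w$ when the system starts at $(x,v)$, and let $E_{x,v}$ denote the corresponding expectation. We use three standard facts [14], [15]:

- $P_{x,v}$ is weakly continuous in $(x,v)$.
- Its support contains every continuous path starting at $v$.
- The stationary law is unique. Indeed, the noise spans the $w$ directions, its brackets with the drift span the $x$ directions, and every open set is accessible.

Define

$$
U(x,v)=\tfrac12\beta^{\mathsf T}a\beta+\tfrac12\sum_{i,j}a_{ij}\,\partial_{v_j}\beta_i,\qquad U_0(x)=U(x,0).
$$

By (3) and confinement, $U_0(x)\to\infty$ at infinity. For a smooth move $c$ with trajectory $y$ from $x$, put

$$
Z_c(x)=\exp\int_0^T\big[\beta(y,c)\cdot\dot c-U(y,c)\big]\,dt. \tag{7}
$$

Resting for time $t$ gives the factor $e^{-tU_0(x)}$. The next lemma reweights the hidden initial state by $Z_c$, using only observable quantities.

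**Lemma 5.** *Let $c$ be a smooth move with $T>0$ and $|c|<r$. Put $u=\dot c-k(w-c)$, let $A=\{\max_{t\le T}|w-c|_\infty<\delta\}$, and define*

$$
\mathcal E_k=1_A\exp\Big(\int_0^Tu^{\mathsf T}a^{-1}dw-\tfrac12\int_0^Tu^{\mathsf T}a^{-1}u\,dt\Big).
$$

*For every sufficiently small $\delta$, every probability measure $\mu$ on $\Omega$, and every bounded continuous path functional $G$,*

$$
\lim_{k\to\infty}\int E_{x,c(0)}\big[\mathcal E_k\,G(w(T+\cdot))\big]\,\mu(dx)=\int Z_c(x)\,E_{xc,c(T)}[G]\,\mu(dx). \tag{8}
$$

The quantity $\mathcal E_k$ is a functional of $w$ alone, because $a(x(t),w(t))$ is the derivative of the quadratic variation of $w$.

*Proof.* Put $z=w-c$. Take $\delta$ small enough that $|w|\le r$ whenever $|z|_\infty\le\delta$. Stop all integrals at $T$ or on leaving this tube, whichever comes first. Let $Q$ denote expectation when the drift $b$ is replaced by $u$ up to that time, so that

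$$dz=-kz\,dt+\sigma\,d\xi,\qquad z(0)=0.$$

By Girsanov's theorem and the Markov property, the inner expectation on the left of (8) equals

$$
Q\big[1_A\,Z\,E_{x(T),w(T)}[G]\big],\qquad Z=\exp\Big(\int\beta\cdot dw-\tfrac12\int\beta^{\mathsf T}a\beta\,dt\Big).
$$

We first bound $Q[1_AZ^2]$ uniformly in $x$ and $k$. Constants below may depend on $c$, but not on $x$, $k$ or $\delta$.

Let $J=\int|z|^2dt$ and $X=\int z\cdot\sigma\,d\xi$. Itô's formula for $|z|^2$ gives $kJ\le X+C$, and $\langle X\rangle\le C_0J$. The supermartingale $\exp(2\theta X-2\theta^2\langle X\rangle)$ then yields

$$
Q[e^{\theta kJ}]\le e^{C\theta}\quad\text{for }0\le\theta\le k/(2C_0). \tag{9}
$$

Put $\lambda=1+|\beta(x,0)|$. Condition (3) and Gronwall's inequality give

$$C^{-1}\lambda\le1+|\beta(x(t),v)|\le C\lambda$$

along the stopped path, for all $|v|\le r$. The difference $\Delta=\beta(x(t),w)-\beta(x(t),c)$ therefore satisfies $|\Delta|\le C\lambda|z|$. Write

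$$
\int\beta\cdot dw=\int\beta\cdot\dot c\,dt+\int\beta(x(t),c)\cdot dz-k\int\Delta\cdot z\,dt+Y, \tag{10}
$$

where $Y=\int\Delta\cdot\sigma\,d\xi$ and $\langle Y\rangle\le C\lambda^2J$. The first term is at most $C\lambda$. Integration by parts and (3) bound the second by $C\lambda\sup|z|$. Thus, for some $\kappa>0$, on $A$ we have

$$\log Z\le C\lambda-\kappa\lambda^2+C\lambda kJ+Y.$$

Since $Q[e^{4Y-8\langle Y\rangle}]\le1$, the Cauchy–Schwarz inequality gives

$$
Q[1_AZ^2]\le e^{C\lambda-2\kappa\lambda^2}\,Q\big[e^{C_1(\lambda k+\lambda^2)J}\big]^{1/2}. \tag{11}
$$

Let $\varepsilon_1=\min\{1,1/(4C_0C_1)\}$. If $\lambda\le\varepsilon_1k$, apply (9) with $\theta=2C_1\lambda$ to bound the last expectation by $e^{C\lambda}$. If $\lambda>\varepsilon_1k$, use $J\le N\delta^2T$ to bound it by $e^{C\delta^2\lambda^2}$. This is at most $e^{\kappa\lambda^2}$ when $\delta$ is small. In both cases, (11) is uniformly bounded.

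Now fix $x$ and let $k\to\infty$. Since $Q[kJ]\le C$, both $\sup|X|$ and $Y$ tend to zero in probability. Solving the linear equation for $|z|^2$ gives

$$\sup|z|^2\le C/k+4\sup|X|.$$

Hence the probability of $A$ tends to one, and $(x(t),w(t))\to(y(t),c(t))$ uniformly in probability. Itô's formula for $z_iz_j$ shows that

$$\sup_t\Big|\int_0^t(2kz_iz_j-a_{ij})\,ds\Big|\to0$$

in probability. Because $\Delta=\partial_w\beta\,z+O(|z|^2)$ and $kJ$ is bounded in probability, it follows that

$$k\int\Delta\cdot z\,dt\to\tfrac12\int_0^T\sum_{i,j}(a_{ij}\,\partial_{v_j}\beta_i)(y,c)\,dt.$$

Equation (10) now gives $Z\to Z_c(x)$ in probability. The uniform second-moment bound permits passage to the limit, first in $Q$ and then in the integral over $x$. ∎

*Proof of Theorem 2 for type B.* Declare $x\sim y$ if $U_0(xc)=U_0(yc)$ for all moves $c$. This is a congruence. Its classes are compact because they are closed subsets of level sets of $U_0$. By Lemma 1, they are points.

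Choose smooth moves $c_1,c_2,\dots$, vanishing near their endpoints and with $|c_j|<r$, whose linear time changes to $[0,1]$ are dense in $L^1$. By continuity, the functions $x\mapsto U_0(xc_j)$ separate the points of $\Omega$. The corresponding statement holds on $\Omega'$.

Call a pair of probability measures $(\mu,\mu')$ *matched* if

$$\int P_{x,0}\,\mu(dx)=\int P'_{x',0}\,\mu'(dx').$$

Weak limits of matched pairs are matched. Since $\mathcal E_k$ is observable, Lemma 5 gives a second way to produce matched pairs. For a move as in that lemma with $c(0)=c(T)=0$, multiply the measures by $Z_c$ and $Z'_c$, transport them by $c$, and normalize. The two normalizing constants agree, as is seen by taking $G=1$.

A matched pair exists. The stationary law of $w(0)$ charges $\{|v|<r\}$, and for almost every such $v$ the two conditional laws of $w$ given $w(0)=v$ agree. Apply Lemma 5 to the conditional laws of the initial states, with $c(0)=v$ and $c(T)=0$.

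Now rest for time $t$, which multiplies the measures by $e^{-tU_0}$ and $e^{-tU_0'}$. As $t\to\infty$, the normalized measures concentrate on compact sublevel sets. A subsequential limit is a matched pair with compact supports.

Next perform $c_1$, rest for time $t$, and perform $\bar c_1$. Every point returns to its starting position. By (7), $\mu$ is multiplied by $h(x)e^{-tU_0(xc_1)}$, where $h$ is positive, continuous and independent of $t$. A subsequential limit as $t\to\infty$ is supported in the previous support, and $U_0(xc_1)$ is constant on its support. The same holds for $\mu'$.

Repeat this with $c_2,c_3,\dots$, and take a final subsequential limit. All the separating functions are constant on the resulting supports, so both measures are point masses. We have found $o\in\Omega$ and $o'\in\Omega'$ with

$$
P_{o,0}=P'_{o',0}. \tag{12}
$$

From these initial points, both state trajectories are determined by $w$ through (1). Both versions of (2) are therefore semimartingale decompositions in the filtration of $w$. Their drifts and quadratic variations must agree. By continuity and the support property,

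$$
(a,b)(oc,v)=(a',b')(o'c,v) \tag{13}
$$

for all continuous moves with $c(0)=0$ and $c(T)=v$. Such moves are dense in $L^1$, so (13) holds for all $c$ and $v$.

Define $f(oc)=o'c$. If $oc=od$, then (13) gives $U_0'(o'cg)=U_0'(o'dg)$ for every move $g$, so $o'c=o'd$. Thus $f$ is well defined, and by symmetry it is a bijection. The identity $f(xe^v)=f(x)e^v$ makes it an equivalence. By (13), it identifies the two stochastic equations, and hence their unique stationary laws. ∎

*Proof of Theorem 3 in case (ii).* Repeat the preceding construction, this time with the class of measures $\mu$ for which $\int P_{x,0}\,\mu(dx)$ is a product over the groups.

Under a product law, cross variations between groups vanish. Hence $\mathcal E_k$ is a product of functionals of the separate groups, and reweighting by it preserves the product property. So do conditioning on $w(0)$, shifting time and taking weak limits. The construction therefore yields a point $o$ for which $P_{o,0}$ is a product.

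Under this law, each $w^\alpha$ is a continuous semimartingale in its own filtration. By independence, its decomposition remains valid in the filtration of $w$. Uniqueness of the decomposition shows that, along almost every path, $a$ is block diagonal and $(a^{\alpha\alpha},b^\alpha)$ is a functional of $w^\alpha$ alone. Use continuity, the support property and $L^1$ density as in (13). It follows that $a$ is block diagonal everywhere, and that $(a^{\alpha\alpha},b^\alpha)(oc,v)$ depends only on $(c^\alpha,v^\alpha)$.

Let $p_\alpha(x)$ be the function $(d,v)\mapsto(a^{\alpha\alpha},b^\alpha)(xd,v)$. Then $p_\alpha(oc)$ depends only on $c^\alpha$. Together these functions determine every $U_0(xd)$, and hence $x$. Lemma 2 supplies $s$.

In these coordinates, the coefficients of group $\alpha$ depend only on $(s_\alpha,w^\alpha)$, so the equations decouple. The product of the stationary marginals is stationary, and uniqueness gives independence. ∎

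## III. Analytic Examples

**1) Every bounded frame occurs.** Let $V_i$ be vector fields with bounded divergence on a domain $\Omega\subset\mathbb R^N$. Let $e^{-\Phi}$ be a smooth probability density, with $\Phi\to\infty$ as $x$ leaves compact subsets of $\Omega$. The construction works equally on a manifold with a volume density.

Choose smooth, even, positive functions $g_i$ that are constant near infinity, and put

$$h_i(v)=\int_0^v\frac{u\,du}{g_i(u)},\qquad q_i\propto\frac{e^{-h_i}}{g_i}.$$

The probability densities $q_i$ satisfy $(g_iq_i)'=-vq_i$. Their second and fourth moments are therefore $E[g_i]$ and $3E[v^2g_i]$. The kurtosis equals 3 for constant $g_i$, and it exceeds 3 for nonconstant $g_i$ that is nondecreasing in $|v|$. By interpolation and rescaling, we can give the $q_i$ unit variance and distinct fourth moments.

Couple (1) to

$$
dw_i=\big[g_i(w_i)D_i(x)-w_i\big]dt+\sqrt{2g_i(w_i)}\,d\xi_i,\qquad D_i=\operatorname{div}V_i-V_i\Phi. \tag{14}
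$$

The generator applied to the proper function $\Phi+\sum_i h_i$ equals

$$\sum_i\big(w_i\operatorname{div}V_i-w_i^2/g_i+g_ih_i''\big).$$

This is bounded above, so there is no explosion. The density $e^{-\Phi(x)}\prod_i q_i(w_i)$ solves the stationary forward equation, and it is therefore invariant [16, Ch. 4, Thm. 9.17].

At each time, $w$ is independent of $x$, is white, and has a diagonal contracted fourth moment with distinct entries. If the $V_i$ form a frame, they are thus exactly Levin's local vectors for this signal. On a bounded contractible state space, the standard facts used in Section II-D, restricted to feasible paths, show that the signal is of type A. On $\mathbb R^N$, with a Gaussian density $e^{-\Phi}$ and a frame that is constant outside a compact set, it is of type B.

In all these examples, the weights at a single time are independent, and their law does not depend on the frame. A factorization test in $w$-space therefore cannot distinguish the separable examples from the others. For types A and B, Theorems 2 and 3 show that the law of the whole process both makes this distinction and recovers the frame.

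**2) Simple connectivity is not enough.** Let $\Omega$ be the shell $1<|x|<2$ in the quaternions. For $\gamma>0$, take

$$V_1=x/|x|,\qquad V_2=\gamma x\mathbf i,\qquad V_3=\gamma x\mathbf j,\qquad V_4=\gamma x\mathbf k,$$

and use (14) with a radial $\Phi$. Then $D_2=D_3=D_4=0$, the function $D_1$ depends only on $|x|$, and $d|x|/dt=w_1$. The four weights are independent processes, and their law does not depend on $\gamma$.

However, $[V_2,V_3]=2\gamma V_4$. Different values of $\gamma$ therefore give inequivalent systems. By (P2), none of them is a mixture of four independent scalar sources. Every type A condition holds except contractibility, and the shell is simply connected. Its spheres are the invisible compact fibres of Theorem 1(a).

**3) Unbounded signals need a dynamical assumption.** Let $V_i$ and $V_i'$ be any two frames on $\mathbb R^N$, with $N\ge2$, that are constant outside a compact set. Apply (14) on $\mathbb R^N\times\mathbb R^N$ to the $N$ fields $(V_i,V_i')$. The proof of stationarity did not require the fields to span.

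This produces stationary signals $x$ and $x'$ with identical inner time series. At each time, $w$ is independent of $(x,x')$, so their Levin frames are $V_i$ and $V_i'$. Both signals are exploring, because the support of $w$ contains all continuous paths. Yet one frame may commute while the other does not. Thus boundedness cannot be removed from Theorem 1, and Theorem 2 does not extend to arbitrary stationary signals on $\mathbb R^N$.

## IV. Conclusion

This paper shows that the inner time series of an exploring signal determines a bounded, contractible state space together with its local vectors. For signals of types A and B, its law also determines the dynamics, and independence of groups of weights is equivalent to nonlinear separability. Within these classes, the law of the representation discards only the choice of sensors.

Several remarks follow.

1. The three theorems do not use the fourth-order definition of the frame. For example, Theorem 1 applies to a vehicle that logs its velocity in an unknown position-dependent basis. If it explores a bounded contractible region on whose closure that basis is regular, the log determines the region and the basis up to equivalence, without landmarks.

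2. In the bounded case, the product structure in Theorem 3 uses only the fact that the support of each segment of $w$ is a product. Statistical independence is needed only to conclude that the recovered subsystems are independent.

3. These are identifiability results. They use an infinite record or an exact law, and the tours and pauses in the proofs may be rare. No bound on the required amount of data is claimed.

4. Theorem 1 leaves open the initial point of an individual trajectory, although (4) determines it for scalar sources. Signals whose local fourth-order correlations are too degenerate to define a smooth frame are outside the scope of the Corollary.
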